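# Asymptotic variance of minimax stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the assumptions of Shapiro (2008), the normalized error of the sample average approximation (SAA) of the value of a convex–concave stochastic program converges to the value of a Gaussian game. In minimization problems the variance of this limit is at least the smallest variance of the integrand at an optimal solution. We show that this fails for minimax problems, and determine the order of the loss. Suppose that the variance of the integrand lies in $[1,\kappa]$ at every saddle point, and that one of the two solution sets has dimension at most $d$. For fixed $\kappa$ and $d\to\infty$, the variance of the limit is at least $d^{-8\kappa-o(1)}$. For $\kappa\ge 7/2$ we construct bilinear problems in which it is at most $d^{-L+o(1)}$, where $L=L(\kappa)\ge1$ and $L/\kappa\to1$ as $\kappa\to\infty$. For $\kappa<4/3$ there is a dimension free lower bound.

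*Keywords:* Sample average approximation; Minimax stochastic programming; Gaussian game; Anti-concentration; Föllmer drift; Berry–Esseen bound

## 1. Introduction

Let $X\subset\mathbb R^m$ and $Y\subset\mathbb R^n$, and let $\xi^1,\dots,\xi^N$ be independent copies of a random vector $\xi$. We are concerned with the value

$$v^*:=\min_{x\in X}\max_{y\in Y}\{f(x,y):=\mathbb E[F(x,y,\xi)]\}\tag{1.1}$$

and with its SAA estimator $\hat v_N$, in which $f$ is replaced by $N^{-1}\sum_jF(\cdot,\cdot,\xi^j)$. For convex–concave $F$, under conditions recalled in Section 2, Shapiro (2008, Theorems 2.1 and 3.1) proved that

$$N^{1/2}(\hat v_N-v^*)\xrightarrow{\mathcal D}W:=\min_{x\in X^*}\max_{y\in Y^*}\Psi(x,y).\tag{1.2}$$

Here $X^*\times Y^*$ is the set of saddle points of (1.1), and $\Psi$ is the centered Gaussian process with the covariance of $F$. If the saddle point is unique, then $W$ is normal and its variance is the value of $\sigma^2(x,y):=\operatorname{Var}[F(x,y,\xi)]$ at that point.

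We ask how much of the last assertion survives without uniqueness. The answer matters for inference, because quantiles of $W$ are useful only if the remainder in (1.2) is small compared with the spread of $W$. Let $\sigma_-$ and $\sigma_+$ be the minimum and maximum of $\sigma$ over $X^*\times Y^*$. The Gaussian Poincaré inequality gives $\operatorname{Var}[W]\le\sigma_+^2$. For convex minimization one also has $\operatorname{Var}[W]\ge\sigma_-^2$, in every dimension.

Minimax problems behave differently. Denote by $\mathcal V(d,\kappa)$ the infimum of $\operatorname{Var}[W]/\sigma_-^2$ over the problems covered by (1.2) for which $0<\sigma_+^2\le\kappa\sigma_-^2$ and $\min\{\dim X^*,\dim Y^*\}\le d$. Our main result is that, for every fixed $\kappa\ge7/2$ and $d\to\infty$,

$$d^{-8\kappa-o(1)}\le\mathcal V(d,\kappa)\le d^{-L(\kappa)+o(1)},\qquad\text{where } L(\kappa)\ge1,\quad L(\kappa)=\kappa-O(\kappa^{3/4}).\tag{1.3}$$

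Thus the limit can be almost deterministic although all saddle points have comparable variances. The loss is polynomial in the dimension, and its degree is of the order of the variance ratio. For $\kappa<4/3$, on the other hand, $\mathcal V(d,\kappa)$ is bounded away from zero. We do not close the factor 8 between the exponents in (1.3), nor locate the transition between $4/3$ and $7/2$.

Meitz and Shapiro (2025) extend (1.2) beyond the convex–concave case. Anti-concentration is well understood for Gaussian maxima (e.g., Chernozhukov et al., 2015). For the min–max of a Gaussian array it was studied by Belloni et al. (2018) and by Peccati and Turchi (2023). The bounds of the latter paper grow polynomially with the number of rows, and so become exponential in $d$ when the solution sets are discretized. Cosson and Massoulié (2026) show that the value of an $n\times n$ matrix game with independent standard normal entries has standard deviation of order $1/n$. In that game $\sigma_-=1/n$, so there is no loss in our sense. As far as we know, neither inequality in (1.3) has appeared before.

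Section 2 reduces $W$ to a bilinear game and collects elementary bounds. Section 3 proves the first inequality in (1.3) by an entropy argument, and Section 4 constructs the examples that give the second. Section 5 draws a consequence for the rate of convergence in (1.2).

## 2. The limiting Gaussian game

Throughout, $\|\cdot\|$ is the Euclidean norm, $\gamma$ is the standard Gaussian measure on $\mathbb R^D$, and $g\sim\gamma$. We use the following conditions, of which the first summarizes (A1)–(A5) of Shapiro (2008).

**(A)** The sets $X,Y$ are nonempty, closed and convex. The integrand is measurable in $\xi$, convex–concave in $(x,y)$, square integrable at some point, and Lipschitz in $(x,y)$ with a square integrable constant. The solution sets $X^*$ of (1.1) and $Y^*$ of its dual are nonempty and bounded.

**(B)** We have $0<\sigma_+^2\le\kappa\sigma_-^2$ and $\min\{\dim X^*,\dim Y^*\}\le d$.

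Since $f\equiv v^*$ on the convex compact set $X^*\times Y^*$, the two sides of each convexity or concavity inequality for $F$ on this set have equal expectations. They are therefore equal w.p.1. Hence $\Phi(x,y):=F(x,y,\xi)-v^*$, viewed as a map from $X^*\times Y^*$ into $L^2$, is affine in each argument. Its range spans a finite dimensional space, which we identify isometrically with $\mathbb R^D$. Then $\sigma(x,y)=\|\Phi(x,y)\|$, and we may take $W=V(g)$, where

$$V(a):=\min_{x\in X^*}\max_{y\in Y^*}\langle a,\Phi(x,y)\rangle=\max_{y\in Y^*}\min_{x\in X^*}\langle a,\Phi(x,y)\rangle .$$

The function $V$ is positively homogeneous and $\sigma_+$-Lipschitz. Exchanging the players replaces $W$ by $-W$, so we assume that $\dim Y^*\le d$.

**Proposition 2.1.** *Suppose that (A) and (B) hold, and let $\delta\in(0,1)$ and $c=(1-\delta)\sigma_-$. There are unit vectors $u_1,\dots,u_M$, with $M\le(1+4\sqrt\kappa/\delta)^d$, such that for every $a\in\mathbb R^D$ some $i$ satisfies*

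$$V(a+su_i)\ge V(a)+cs\quad\text{for all }s\ge0.\tag{2.1}$$

**Proof.** In the sup-norm, the maps $\Phi(\cdot,y)$, $y\in Y^*$, form a set of affine dimension at most $d$ and diameter at most $2\sigma_+$. By comparison of volumes, this set has a $\delta\sigma_-$-net $\{\Phi(\cdot,y_i)\}$ of the stated size. The convex set $\Phi(X^*,y_i)$ is at distance at least $\sigma_-$ from the origin. Hence some unit vector $u_i$ satisfies $\langle u_i,\Phi(x,y_i)\rangle\ge\sigma_-$ for all $x\in X^*$.

Given $a$, let $y$ be optimal for the maximizer and let $y_i$ be the corresponding net point. Then $\langle a+su_i,\Phi(x,y)\rangle\ge V(a)+cs$ for all $x\in X^*$. □

**Proposition 2.2.** *Under (A) and (B), $W$ has a density bounded by $(1+8\sqrt\kappa)^d/\sigma_-$. Moreover, the density is at most $1/(c\sqrt{2\pi})$ and $\operatorname{Var}[W]\ge c^2$ in each of the following cases:*

*(i) $d=0$ and $c=\sigma_-$;*

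*(ii) $\kappa<4/3$ and $c=(4-3\kappa)\kappa^{-3/2}\sigma_-$.*

**Proof.** Let $I$ be an interval. The points of $V^{-1}(I)$ that satisfy (2.1) with a given $i$ meet each line parallel to $u_i$ in a set of diameter at most $|I|/c$. Thus $\operatorname{Prob}\{W\in I\}\le M|I|/(c\sqrt{2\pi})$, and $\delta=1/2$ gives the first assertion.

If a single vector $u$ satisfies (2.1) for all $a$, then Gaussian integration by parts also gives $\operatorname{Var}[W]\ge(\mathbb E[\langle g,u\rangle V(g)])^2\ge c^2$. In case (i) the preceding proof provides such a vector.

In case (ii) put $\omega:=\arccos\kappa^{-1/2}<\pi/6$. Every point of a compact convex subset of $\{\sigma_-\le\|z\|\le\sigma_+\}$ is within angle $\omega$ of the point of least norm in that subset. Let $\|\Phi(x_0,y_0)\|=\sigma_-$ and $u:=\Phi(x_0,y_0)/\sigma_-$. The angle between $u$ and $\Phi(x,y_0)$ is at most $\omega$, and the angle between $\Phi(x,y_0)$ and $\Phi(x,y)$ is at most $2\omega$. So $\langle u,\Phi(x,y)\rangle\ge\sigma_-\cos3\omega=c$ on $X^*\times Y^*$, and (2.1) follows. □

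For the absolute semideviation problem of Shapiro (2008) one has $Y=[0,1]$. Under (A) and (B), its limit density is therefore at most $(1+8\sqrt\kappa)/\sigma_-$, whatever the number of decision variables.

## 3. A polynomial anti-concentration theorem

The last proof loses a factor $M$. We now replace it by a power of $\log M$. Write $\operatorname{Ent}(\zeta)$ for the relative entropy of the law of $\zeta$ with respect to $\gamma$. We need the following standard properties of the Föllmer drift (Föllmer, 1985; Lehec, 2013).

**Proposition 3.1.** *Let $\operatorname{Ent}(\zeta)<\infty$, let $\beta$ be an independent standard Brownian bridge in $\mathbb R^D$, and put $\zeta_\tau:=\tau\zeta+\beta_\tau$. In the filtration of $(\zeta_\tau)$, the process $v_\tau:=\mathbb E[\zeta-\zeta_\tau\mid\zeta_\tau]/(1-\tau)$, $0\le\tau<1$, is a martingale, and $B_\tau:=\zeta_\tau-\int_0^\tau v_s\,ds$ is a standard Brownian motion. Moreover, $\int_0^1\mathbb E\|v_\tau\|^2d\tau=2\operatorname{Ent}(\zeta)$.*

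Substitute $\tau=1/(1+r)$. With $Z\sim\gamma$ independent of $\zeta$, the quantity $\mathbb E\|v_\tau\|^2$ becomes

$$J_\zeta(r):=\mathbb E\big\|\mathbb E[\zeta-r^{-1/2}Z\mid\zeta+r^{1/2}Z]\big\|^2,\qquad\text{and}\qquad\int_0^\infty\frac{J_\zeta(r)}{(1+r)^2}\,dr=2\operatorname{Ent}(\zeta).\tag{3.1}$$

Given $r_0>0$, put $\tau_0:=1/(1+r_0)$ and $\tilde\zeta:=\zeta_{\tau_0}+B_1-B_{\tau_0}$. The law of $\tilde\zeta$ is obtained from that of $\zeta+r_0^{1/2}Z$ by a Markov kernel depending only on $r_0$. Since $\zeta-\tilde\zeta=\int_{\tau_0}^1v_\tau\,d\tau$, the martingale property gives

$$\mathbb E\|\zeta-\tilde\zeta\|^2=2\int_{\tau_0}^1(1-\tau)\,\mathbb E\|v_\tau\|^2d\tau\le2\int_0^{r_0}\frac{rJ_\zeta(r)}{(1+r)^2}\,dr.\tag{3.2}$$

Couplings of this kind were used for transport inequalities by Lehec (2013) and Mikulincer (2021).

**Proposition 3.2.** *Let $S\subset\mathbb R^D$ be closed, with $p:=\gamma(S)>0$. Let $u$ be a Borel map from $S$ to the unit ball taking at most $e^H$ values, where $H\ge1$. Suppose that, for some $\theta>0$ and $s_0\in(0,1)$,*

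$$\operatorname{dist}(a+su(a),S)\ge\theta s\quad\text{for all }a\in S,\ s\in[s_0,1].$$

*Then for every $\delta\in(0,1)$,*

$$(1-\delta)^3\theta^2\log(1/s_0)\le4\log H+C_\delta\log(e/p),\tag{3.3}$$

*where $C_\delta$ depends only on $\delta$.*

**Proof.** Let $G$ have law $\gamma(\cdot\mid S)$, and put $U:=u(G)$ and $G_s:=G+sU$. Then $\operatorname{Ent}(G)=\log(1/p)$. Also $\operatorname{Ent}(G_s)<\infty$, because $U$ takes finitely many values. Let $Z_1,Z_2\sim\gamma$ be independent of each other and of $G$, and define

$$O_t:=t^{1/2}U+Z_2,\qquad J(\rho,t):=\mathbb E\big\|\mathbb E[G-\rho^{-1/2}Z_1\mid G+\rho^{1/2}Z_1,\,O_t]\big\|^2 .$$

The mutual information of $G$ and $O_t$ equals that of $U$ and $O_t$, which is at most $\min\{t/2,H\}$. Applying (3.1) conditionally on $O_t$, we get

$$\int_0^\infty\frac{J(\rho,t)}{(1+\rho)^2}\,d\rho\le2\log(1/p)+2\min\{t/2,H\}.\tag{3.4}$$

Next we split the noise, as in the proof of the Fisher information inequality by Blachman (1965). Let $T:=G_s+\rho^{1/2}(Z_1+Z_2)$. By symmetry $\mathbb E[Z_1\mid T]=\mathbb E[Z_2\mid T]$, and hence

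$$J_{G_s}(2\rho)=\mathbb E\big\|\mathbb E[G-\rho^{-1/2}Z_1+sU\mid T]\big\|^2 .$$

Since $T$ is a function of $G+\rho^{1/2}Z_1$ and $O_{s^2/\rho}$, it follows that

$$J_{G_s}(2\rho)^{1/2}\le J(\rho,s^2/\rho)^{1/2}+s.\tag{3.5}$$

Fix $s\in[s_0,1]$ and take $r_0:=s^2/\delta^2$. Conditioning on $G$ shows that the laws of $G_s+r_0^{1/2}Z$ and $G+r_0^{1/2}Z$ are within $s/\sqrt{2\pi r_0}\le\delta$ in total variation. The same then holds for $\tilde G_s$ and $\tilde G$.

The function $h:=\min\{\operatorname{dist}(\cdot,S),\theta s\}$ is 1-Lipschitz, takes values in $[0,\theta s]$, and satisfies $h(G)=0$ and $h(G_s)=\theta s$. Therefore

$$(1-\delta)\theta s\le\mathbb E\|G_s-\tilde G_s\|+\mathbb E\|G-\tilde G\|\le A_1(s)+A_2(s)+A_3(s).\tag{3.6}$$

Here the second inequality follows from (3.2), (3.5) and Minkowski's inequality, with

$$A_1(s)^2:=8\int_0^{r_0/2}\frac{\rho J(\rho,s^2/\rho)}{(1+\rho)^2}\,d\rho,\qquad A_2(s):=\frac{s^3}{\delta^2},\qquad A_3(s)^2:=2\int_0^{r_0}\frac{rJ_G(r)}{(1+r)^2}\,dr .$$

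We integrate the squares against $s^{-3}ds$. In the first term substitute $t=s^2/\rho$ for fixed $\rho$, so that $t\ge2\delta^2$ and $\rho s^{-3}ds=dt/(2t^2)$. By (3.4),

$$\int_{s_0}^1\frac{A_1(s)^2}{s^3}\,ds\le8\int_{2\delta^2}^\infty\frac{\log(1/p)+\min\{t/2,H\}}{t^2}\,dt=\frac{4}{\delta^2}\log\frac1p+4\log\frac{eH}{\delta^2}.$$

The integral for $A_2$ is at most $1/(4\delta^4)$. By Fubini's theorem and (3.1), the integral for $A_3$ is at most $2\delta^{-2}\log(1/p)$. To obtain (3.3), square (3.6), use $(x+y)^2\le x^2/(1-\delta)+y^2/\delta$ with $x=A_1$ and $y=A_2+A_3$, and integrate. □

**Theorem 3.1.** *For every $\alpha>4$ there is a constant $C$, depending only on $\alpha$, with the following property. If (A) and (B) hold with $d\ge1$, then every compact interval $I$ with $p:=\operatorname{Prob}\{W\in I\}>0$ satisfies*

$$|I|\ge\sigma_-\,(p/2)^{C\kappa}\,[d\log(e\kappa)]^{-\alpha\kappa},\tag{3.7}$$

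*and*

$$\operatorname{Var}[W]\ge\sigma_-^2\,[Cd\log(e\kappa)]^{-2\alpha\kappa}.\tag{3.8}$$

**Proof.** Choose $\delta\in(0,1/2)$ with $\alpha(1-\delta)^3(1-2\delta)^2\ge4$. For large $C$, (3.7) is obvious when $|I|\ge\delta\sigma_-$. Otherwise put $s_0:=|I|/(\delta\sigma_-)$, which is positive by Proposition 2.2, and let $S:=V^{-1}(I)$.

Let $u(a)$ be the first of the vectors of Proposition 2.1 that satisfies (2.1) at $a$. This map is Borel, since (2.1) is a closed condition. For $a\in S$ and $s\ge s_0$,

$$\operatorname{dist}(a+su(a),S)\ge\frac{(1-\delta)\sigma_-s-|I|}{\sigma_+}\ge\frac{1-2\delta}{\sqrt\kappa}\,s .$$

Proposition 3.2 with $H=d\log(1+4\sqrt\kappa/\delta)$ now gives (3.7). By Chebyshev's inequality, some interval of length $4\operatorname{Var}[W]^{1/2}$ has probability at least $3/4$. This gives (3.8) after enlarging $C$. □

Since $\alpha>4$ is arbitrary, the first inequality in (1.3) follows, for every $\kappa\ge1$.

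## 4. Problems with an almost degenerate limit

We now construct games whose value vanishes on a very fine net of almost the whole sphere. Pure strategies are indexed by the points $a,b$ of the net, a device familiar from saddle representations of homogeneous functions (cf. Gorokhovik and Trafimovich, 2018). The vector $\Phi(a,b)$ will be almost orthogonal to $b-a$. The difficulty is to keep its averages away from zero for all mixed strategies.

We take it to be the normal to one of $L+1$ hypersurfaces, selected by the distance $\|a-b\|$. Each additional hypersurface covers a new range of distances and, asymptotically, costs one unit of $\kappa$. Put

$$\kappa_1:=\frac1{0.288}<\frac72,\qquad\kappa_L:=\min_{q\in\{1,2,\dots\}}\Big(1+\frac1q\Big)^2\big(\sqrt{L+1}+2q\big)^2\quad(L\ge2).$$

The choice $q=\lceil L^{1/4}\rceil$ shows that $\kappa_L=L+O(L^{3/4})$.

Fix $L\ge1$ and $\eta\in(0,1/2)$. Choose a smooth periodic function $\varphi\ge-\eta$ with mean zero and mean square one; a narrow bump minus its mean, normalized, will do. Let $\psi$ be its primitive with mean zero. Below, $k\to\infty$, and the terms $O(\cdot)$ and $o(1)$ are uniform in all points and measures involved.

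Let $D:=Lk+1$ and write $a=(a_0,a^1,\dots,a^L)$, with $a_0\in\mathbb R$ and $a^l\in\mathbb R^k$. For $0\le l\le L$ set

$$\Lambda:=\log k,\qquad\lambda_l:=k^{1/2}\big(k^{1/2}/\Lambda^3\big)^l,\qquad r_{l+1}:=\Lambda^2/\lambda_l,\qquad\varepsilon:=r_{L+1}.$$

Define

$$h_0(a):=a_0,\qquad h_l(a):=\frac1{\lambda_l\sqrt k}\sum_{i=1}^k\psi(\lambda_la_i^l)\quad(l\ge1),\qquad u_l:=\nabla h_l .$$

The fields $u_l$ take values in mutually orthogonal coordinate blocks. The field $u_0$ is constant, and for $l\ge1$ the field $u_l$ has Lipschitz constant $O(1/(\Lambda r_l))$.

Let $S$ be the set of unit vectors $a$ such that, for $0\le l\le L$,

$$|h_l(a)|\le r_{l+1}/\Lambda,\qquad|\langle u_l(a),a\rangle|\le1/\Lambda,\qquad\big|\|u_l(a)\|^2-1\big|\le1/\Lambda,\tag{4.1}$$

and such that $|k^{-1}\sum_i\varphi(\lambda_la_i^l)|\le1/\Lambda$ for $l\ge1$.

**Proposition 4.1.** *For some $c>0$ and all large $k$, $\operatorname{Prob}\{g/\|g\|\notin S\}\le e^{-c\Lambda^2}$.*

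**Proof.** Outside an event of probability of the required order, $\sqrt k/2\le\|g\|\le2\sqrt D$ and $|g_0|\le\Lambda/2$. Then (4.1) holds for $l=0$, and $\lambda_l/\|g\|\in[k^{1/3},k^L]$ for $l\ge1$. It suffices to show that, for all $l\ge1$ and all $\beta$ in this interval, the sums

$$\sum_i\psi(\beta g_i^l),\qquad\sum_ig_i^l\varphi(\beta g_i^l),\qquad\sum_i\big(\varphi(\beta g_i^l)^2-1\big),\qquad\sum_i\varphi(\beta g_i^l)$$

are at most $\Lambda\sqrt k$ in absolute value.

The functions $\psi$, $\varphi$ and $\varphi^2-1$ are periodic with mean zero. Three integrations by parts therefore show that each summand has expectation $O(\beta^{-3})=O(1/k)$. The summands are independent and uniformly sub-Gaussian. So for fixed $\beta$, each sum exceeds $\Lambda\sqrt k/2$ in absolute value with probability at most $2e^{-c'\Lambda^2}$. On $\{\|g\|\le2\sqrt D\}$ the sums are $O(k)$-Lipschitz in $\beta$. A union bound over a grid of mesh $1/k$ completes the proof. □

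Let $A$ be a maximal $\varepsilon$-separated subset of $S$, so that $\log|A|=O(k\Lambda)$. Put $K_0:=1$, $K_{L+1}:=0$, and $K_l(t):=\exp(-t^2/(2r_l^2))$ for $1\le l\le L$. The functions $\chi_l:=K_l-K_{l+1}$ are nonnegative and sum to one. For $a,b\in A$ define

$$\Gamma(a,b):=\sum_{l=0}^L\chi_l(\|a-b\|)\,u_l(a).$$

**Proposition 4.2.** *For $a,b\in A$ we have*

$$\|\Gamma(a,b)\|\le1+o(1),\qquad\langle\Gamma(a,b),a\rangle=o(1),\qquad|\langle\Gamma(a,b),b-a\rangle|\le o(1)\|b-a\|.\tag{4.2}$$

*If $a,b$ are independent random elements of $A$ with arbitrary distributions, then*

$$\|\mathbb E\,\Gamma(a,b)\|\ge\kappa_L^{-1/2}-2\eta\sqrt{L+1}-o(1).\tag{4.3}$$

**Proof.** Write $t:=\|a-b\|$. The first two claims in (4.2) follow from (4.1). For the third we may assume that $t\ge\varepsilon$. Taylor's formula and (4.1) give

$$|\langle u_l(a),b-a\rangle|\le2r_{l+1}/\Lambda+O\big(t^2/(\Lambda r_l)\big),$$

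where the last term is absent for $l=0$. We have $\chi_l(t)\le t/r_{l+1}$ for all $l$, and $\chi_l(t)\le r_l/t$ for $l\ge1$. Hence each level contributes $O(t/\Lambda)$.

We turn to (4.3). Put $R_0:=\infty$ and $R_l:=\Lambda^{1/2}r_l$ for $l\ge1$. For large $k$ and all $a,c\in A$,

$$\langle u_l(a),u_l(c)\rangle\ge\mathbf 1\{\|a-c\|\le R_l\}-\eta.\tag{4.4}$$

If $\|a-c\|\le R_l$, this follows from (4.1) and the Lipschitz bound for $u_l$. Otherwise, expand the nonnegative quantity $k^{-1}\sum_i(\varphi(\lambda_la_i^l)+\eta)(\varphi(\lambda_lc_i^l)+\eta)$ to see that the inner product is at least $-\eta^2-2\eta/\Lambda$.

Define the vector $w=(w_0,\dots,w_L)$ by

$$w_l:=\max_{c\in A}\mathbb E\big[\chi_l(t)\mathbf 1\{\|a-c\|\le R_l\}\big].$$

By (4.4), block $l$ of $\mathbb E\,\Gamma(a,b)$ has norm at least $w_l-2\eta$. It remains to prove that $\|w\|\ge\kappa_L^{-1/2}-o(1)$. Let $(a_i,b_i)$, $i\ge1$, denote independent copies of the pair $(a,b)$, and let $t_i:=\|a_i-b_i\|$.

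Suppose first that $L=1$, and put $p:=\mathbb E\chi_1(t)$, so that $w_0=1-p$. If $\|a-a_1\|>R_1$, then $\chi_1(\|a-b\|)\chi_1(\|a_1-b\|)=o(1)$. Taking $c=a_1$ and using Jensen's inequality, we obtain

$$w_1\ge\mathbb E\big[\chi_1(\|a-b\|)\chi_1(\|a_1-b\|)\big]-o(1)\ge p^2-o(1).$$

With $z:=p-0.6$, the tangent to $p^4$ at $0.6$ gives $(1-p)^2+p^4\ge0.2896+0.064z+z^2>0.288$, as required.

Now let $L\ge2$. If $R_l<4t$, then $\chi_l(t)\le e^{-\Lambda/32}$. Therefore, for all $c\in A$ and all $l$,

$$\mathbb E\big[\chi_l(t)\mathbf 1\{\|a-c\|\le4t\}\big]\le w_l+o(1).\tag{4.5}$$

Consider the events $E_i:=\{\|a-a_i\|>4\max(t,t_i)\}$. On $E_1$, both $\|a-b_1\|$ and $\|a_1-b\|$ lie between $\frac34\|a-a_1\|$ and $\frac54\|a-a_1\|$. By independence, exchanging $b$ and $b_1$ preserves the joint law. Hence

$$\operatorname{Prob}(E_1)\le\operatorname{Prob}\{t_1/2\le t\le2t_1,\ \|a-a_1\|\le4t\}.$$

Condition on $(a_1,b_1)$. Among $r_1,\dots,r_L$, let $r_j$ be nearest to $t_1$ on the logarithmic scale, with $j=L$ if $t_1=0$. Since $r_l/r_{l+1}\to\infty$, we have $\chi_{j-1}+\chi_j=K_{j-1}-K_{j+1}=1-o(1)$ on $[t_1/2,2t_1]$. Thus (4.5) yields $\operatorname{Prob}(E_1)\le2\|w\|+o(1)$.

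Fix $q\ge1$, and let $c$ be the point $a_i$ for which $t_i$, $1\le i\le q$, is smallest. If $\|a-c\|>4t$, then either $t<\min_{i\le q}t_i$, which has probability at most $1/(q+1)$, or one of $E_1,\dots,E_q$ occurs. Since $c$ is independent of $(a,b)$, summing (4.5) over $l$ gives

$$\sqrt{L+1}\,\|w\|\ge\sum_lw_l\ge\frac q{q+1}-2q\|w\|-o(1).$$

The best choice of $q$ gives the required bound. □

**Theorem 4.1.** *Let $L\ge1$ be an integer and $\kappa>\kappa_L$. For all sufficiently large $d$ there are integers $D\le n\le d$ and polytopes $X\subset\mathbb R^{D\times n}$, $Y\subset\mathbb R^n$ with the following properties. Problem (1.1) with*

$$F(x,y,\xi):=\xi^{\mathsf T}xy,\qquad\xi\sim\mathcal N(0,I_D),\tag{4.6}$$

*satisfies (A), has $1\le\sigma^2(x,y)\le\kappa$ on all of $X\times Y$, and*

$$\mathbb E[W^2]\le d^{-L}(\log d)^{13L+5}.\tag{4.7}$$

**Proof.** We perturb $\Gamma$ so that the value vanishes exactly on $A$, and then reduce the dimension. Put $\rho_j:=2^j\varepsilon$ for $0\le j\le J$, where $J=O(\Lambda)$ is the first index with $\rho_J\ge2$. Define

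$$T(z):=\sum_{j=0}^J\frac z{\rho_j}\exp\Big(-\frac{\|z\|^2}{2\rho_j^2}\Big).$$

Since $se^{-s^2/2}\le\min\{s,1/s\}$, we have $\|T(z)\|\le4$. If $\varepsilon\le\|z\|\le2$, then a term with $\|z\|/\rho_j\in[1/2,1]$ shows that $\langle T(z),z\rangle\ge0.4\|z\|$.

To reduce the dimension we use random Fourier features (Rahimi and Recht, 2007). For $\omega\sim\gamma$,

$$\mathbb E\cos\langle\omega,z\rangle=e^{-\|z\|^2/2},\qquad\mathbb E[\omega\sin\langle\omega,z\rangle]=ze^{-\|z\|^2/2}.$$

Replace these expectations by averages over $Q$ independent copies $\omega_i$ of $\omega$. We need errors of at most $\Lambda^{-2}$ at the points $z=(b-a)/r$, where $a,b\in A$ and $r$ is one of the $O(\Lambda)$ numbers $r_l,\rho_j$. There are $\exp(O(k\Lambda))$ such points. The vector errors can be tested against a $1/2$-net of the sphere, of size at most $5^D$, and all resulting summands are uniformly sub-Gaussian. By a union bound, suitable $\omega_i$ exist with $Q=O(k\Lambda^5)$.

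Making these replacements in $\Gamma$ and $T$, we obtain $\tilde\Gamma(a,b)=\Gamma(a,b)+o(1)$ and $\tilde T(b-a)=T(b-a)+o(1)$. With $\Pi_a:=I_D-aa^{\mathsf T}$, define

$$\Phi(a,b):=\Pi_a\big[\tilde\Gamma(a,b)+\eta\tilde T(b-a)\big]+4\eta(b-a),\qquad a,b\in A.$$

By (4.2), the first term equals $\Gamma(a,b)+\eta\Pi_aT(b-a)+o(1)$. In particular, $\|\Phi-\Gamma\|\le13\eta$ for large $k$.

Let $t=\|a-b\|$, so that $\langle b-a,b\rangle=-\langle b-a,a\rangle=t^2/2$. The first term of $\Phi$ is orthogonal to $a$. Hence $\langle\Phi(a,b),a\rangle=-2\eta t^2\le0$, with equality if $a=b$. If $a\ne b$, then $\langle\Pi_aT(b-a),b-a\rangle\ge0.4t-2t^2$, and (4.2) gives

$$\langle\Phi(a,b),b\rangle\ge\eta(0.4t-2t^2)-o(1)t+2\eta t^2\ge0$$

for large $k$. Thus

$$\langle\Phi(a,b),a\rangle\le0\le\langle\Phi(a,b),b\rangle\quad\text{for all }a,b\in A.\tag{4.8}$$

Let $y(b)\in\mathbb R^n$ list the number 1, the coordinates of $b$, and the sines and cosines of all the numbers $\langle\omega_i,b\rangle/r$. Then $D\le n=O(k\Lambda^6)$. By the addition formulas, $\Phi(a,b)=x(a)y(b)$ for some $D\times n$ matrices $x(a)$.

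Let $X$ and $Y$ be the convex hulls of $x(A)$ and $y(A)$. Problem (4.6) satisfies (A), with $f\equiv0$, $X^*=X$, $Y^*=Y$ and $\sigma(x,y)=\|xy\|$. Every product $xy$ is the expectation of $\Phi(a,b)$ for some independent $a,b$. By Proposition 4.2, for large $k$,

$$\sigma_+\le1+14\eta,\qquad\sigma_-\ge\kappa_L^{-1/2}-\big(14+2\sqrt{L+1}\big)\eta .$$

So $0<\sigma_+^2\le\kappa\sigma_-^2$, provided that $\eta$ was chosen small enough in terms of $L$ and $\kappa$.

By (4.8), $V=0$ on $A$. Since $V$ is homogeneous and $\sigma_+$-Lipschitz, $|V(g)|\le\sigma_+\varepsilon\|g\|$ whenever $g/\|g\|\in S$, and $|V(g)|\le\sigma_+\|g\|$ always. The norm and the direction of $g$ are independent, so Proposition 4.1 gives

$$\mathbb E[W^2]\le\sigma_+^2D\big(\varepsilon^2+e^{-c\Lambda^2}\big)=O\big(k^{-L}\Lambda^{6L+4}\big).$$

Finally, replace $X$ by $X/\sigma_-$ and take $k=\lfloor d/(\log d)^7\rfloor$. □

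This proves the second inequality in (1.3), with $L(\kappa):=\max\{L:\kappa_L<\kappa\}$. In these examples $N^{1/2}(\hat v_N-v^*)$ has exactly the law of $W$ for every $N$.

## 5. Rate of convergence in distribution

When $W$ is this concentrated, an ordinary SAA bias of order $1/N$ is enough to spoil the approximation (1.2). Take any problem of the form (4.6), with $X,Y$ convex and compact and $\sigma_-\ge1$. Give the minimizer one more variable $z\in[-1,1]$, and add $z^2/2-z\xi_0$ to the integrand, where $\xi_0$ is standard normal and independent of $\xi$. This changes neither $W$ nor $\sigma_\pm$. For the enlarged problem put

$$\Delta_N:=\sup_{t\in\mathbb R}\big|\operatorname{Prob}\{N^{1/2}(\hat v_N-v^*)\le t\}-\operatorname{Prob}\{W\le t\}\big| .$$

**Theorem 5.1.** *If $Y$ is a singleton, then $\Delta_N\le(8\pi N)^{-1/2}$ in every dimension. For the enlarged versions of the problems of Theorem 4.1, $\Delta_N\to1$ as $d\to\infty$, uniformly over $N\le d^L/(\log d)^{13L+6}$.*

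**Proof.** Minimization over $z$ shows that $N^{1/2}(\hat v_N-v^*)$ is distributed as $W-R_N$. Here $R_N$ is a function of a standard normal variable $Z$ independent of $W$, and

$$\frac{\min\{Z^2,1\}}{2\sqrt N}\le R_N\le\frac{Z^2}{2\sqrt N}.$$

If $Y$ is a singleton, Proposition 2.2(i) gives $\Delta_N\le\mathbb E[R_N]/\sqrt{2\pi}$, which is the first claim. For the second, take $t=-\delta N^{-1/2}$ with $0<\delta<1/4$. By Markov's inequality,

$$\Delta_N\ge1-2N\,\mathbb E[W^2]/\delta^2-\operatorname{Prob}\{Z^2<4\delta\}.$$

Use (4.7), let $d\to\infty$, and then let $\delta\to0$. □

Since $L$ is arbitrary and the examples have $O(d^2)$ variables, no bound of the form $\Delta_N\le C(\kappa)(m+n)^{c_1}N^{-c_2}$ can hold with exponents $c_1,c_2>0$ independent of $\kappa$. This is so even within the above class of quadratic integrands with Gaussian data.

## References

Belloni, A., Bugni, F., Chernozhukov, V., 2018. Subvector inference in partially identified models with many moment inequalities. arXiv:1806.11466.

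Blachman, N.M., 1965. The convolution inequality for entropy powers. IEEE Trans. Inform. Theory 11, 267–271.

Chernozhukov, V., Chetverikov, D., Kato, K., 2015. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. Probab. Theory Related Fields 162, 47–70.

Cosson, R., Massoulié, L., 2026. The value of random zero-sum games. arXiv:2601.07759.

Föllmer, H., 1985. An entropy approach to the time reversal of diffusion processes. In: Stochastic Differential Systems. Lecture Notes in Control and Information Sciences, vol. 69. Springer, Berlin, pp. 156–163.

Gorokhovik, V.V., Trafimovich, M., 2018. Saddle representations of positively homogeneous functions by linear functions. Optim. Lett. 12, 1971–1980.

Lehec, J., 2013. Representation formula for the entropy and functional inequalities. Ann. Inst. H. Poincaré Probab. Statist. 49, 885–899.

Meitz, M., Shapiro, A., 2025. Minimax asymptotics. arXiv:2504.11269.

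Mikulincer, D., 2021. Stability of Talagrand's Gaussian transport-entropy inequality via the Föllmer process. Israel J. Math. 242, 215–241.

Peccati, G., Turchi, N., 2023. The discrepancy between min–max statistics of Gaussian and Gaussian-subordinated matrices. Stochastic Process. Appl. 158, 315–341.

Rahimi, A., Recht, B., 2007. Random features for large-scale kernel machines. In: Advances in Neural Information Processing Systems, vol. 20.

Shapiro, A., 2008. Asymptotics of minimax stochastic programs. Statist. Probab. Lett. 78, 150–157.
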